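# Hypergradients of the Lasso on fine dictionaries: oscillations, spurious minima and a sharp ridge threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization parameter of the Lasso can be tuned by gradient descent, using a Jacobian that is read off the support of the solution. In many applications the features are samples from a continuous family, and the tuning criterion converges as the sampling is refined. This work asks whether its gradient converges too. The Jacobian fails to converge as soon as the selected atoms move along the regularization path, and its mean squared error has an explicit limit that is the same for every discretization. On a grid of step $h$, the held-out loss then generically has $\Theta(1/h)$ local minima, filling a fixed interval around the optimum. For finite-difference SURE with a small step, spurious minima appear wherever the atoms move, whatever the discretization. A small ridge term restores the convergence of the hypergradient, and the threshold for its weight is exactly of order $h^2$.

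## 1 Introduction

In deconvolution, source localization or regression with random features, the columns of the design matrix are samples $\varphi(x_1),\dots,\varphi(x_p)$ of a continuous family. The number $p$ is chosen by the user. As it grows, the Lasso converges to a problem over measures, the Beurling Lasso (de Castro and Gamboa, 2012; Bredies and Pikkarainen, 2013). Grid-search on the regularization parameter is therefore stable under refinement.

An alternative to grid-search is to follow the *hypergradient*, that is, the derivative of the held-out loss or of the Stein Unbiased Risk Estimator (SURE). Bertrand et al. (2020) made this efficient for the Lasso by exploiting that its Jacobian depends only on the signed support. Later guarantees cover more general non-smooth problems (Bertrand et al., 2022; Bolte et al., 2022; Grazzi et al., 2024). They fix the problem and let the number of iterations grow.

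On a fine dictionary, however, the support changes constantly while the predictions barely move. *Does a derivative that sees only the support still give the slope of the curve that grid-search sees?* We obtain the following answers.

- For **every** sequence of dictionaries, the mean squared error of the Jacobian of the fit tends to the same explicit quantity, a kinetic energy of the selected atoms (Proposition 1).
- On a grid of step $h$, a ridge weight $\gamma\ll h^2$ leaves this error unchanged. A weight $\gamma\gg h^2$ gives **uniform convergence**, with a rate (Proposition 2).
- Below this threshold, descent on the held-out loss is trapped throughout an interval that does not shrink with $h$ (Proposition 3). Stopping the Jacobian recursion early removes the oscillations but gives a wrong limit (Proposition 4).
- For SURE with finite-difference step $\epsilon$, the hypergradient oscillates between values of order $\pm1/\epsilon$, for every sequence of dictionaries (Proposition 5).

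The closest works are those of Duval and Peyré (2015a,b), who describe Lasso solutions on thin grids, and of Poon and Peyré (2019). The latter differentiate the Beurling Lasso with respect to the observations, and report that discretization biases the degrees of freedom. Neither line of work studies hypergradients. Known obstructions to tuning the Lasso are worst-case constructions: exponentially long paths (Mairal and Yu, 2012) and NP-hardness (Sharma, 2026). The obstruction found here comes from sampling a fixed smooth family.

**Notation.** The regularization strength is $t=e^\lambda$, and a dot denotes $d/d\lambda$. A tilde marks validation quantities. The pseudo-inverse of $A$ is $A^+$, and $\mathbf 1$ is the all-ones vector. A *well* of a continuous function $\mathcal L$ is an interval $(\lambda',\lambda'')$ such that $\mathcal L'(\lambda')<0<\mathcal L'(\lambda'')$. A well contains a local minimizer, and a continuous trajectory along which $\mathcal L$ does not increase cannot leave it.

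## 2 Background

### 2.1 Problem setting

Let $\Omega$ be a compact metric space and $\varphi:\Omega\to\mathbb R^n$ a continuous map. We consider a sequence of dictionaries $\{x_1,\dots,x_p\}\subset\Omega$ whose covering radius tends to zero, with $n$ fixed. With $X=[\varphi(x_1),\dots,\varphi(x_p)]$ and $\gamma=\gamma_p\ge0$, let

$$\beta_p\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+t\|\beta\|_1+\tfrac\gamma2\|\beta\|^2 .\tag{1}$$

This is the Lasso if $\gamma=0$ and the Elastic-Net (Zou and Hastie, 2005) otherwise. If there are several solutions, we take the one of least Euclidean norm. The residual is $r_p=r_p(\lambda,y)=y-X\beta_p$ and the Jacobian is $J_p=\dot\beta_p$.

Validation features $\tilde\varphi$ give a matrix $\tilde X$ and predictions $f_p=\tilde X\beta_p$. We study the two criteria of Bertrand et al. (2020):

$$\mathcal L_p(\lambda)=\|\tilde y-f_p\|^2,$$

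$$\mathcal S_p(\lambda)=\|r_p(\lambda,y)\|^2+\frac{2\sigma^2}{\epsilon}\big\langle\delta,\ X\beta_p(\lambda,y+\epsilon\delta)-X\beta_p(\lambda,y)\big\rangle,\qquad\delta\sim\mathcal N(0,\mathrm{Id}_n).$$

Up to a constant, $\mathcal S_p$ is the finite-difference Monte Carlo SURE (Ramani et al., 2008; Deledalle et al., 2014).

### 2.2 Implicit differentiation (finite dictionary)

The path $\beta_p$ is continuous. Apart from finitely many kinks, the $\lambda$-axis splits into *pieces*: maximal open intervals on which the support $S$ and its sign vector $s$ are constant. On a piece, $\beta_p$ is affine in $t$ and

$$(J_p)_S=-t\,(X_S^\top X_S+\gamma\,\mathrm{Id})^+s,\qquad (J_p)_{S^c}=0\tag{2}$$

(Lemma A.1). For $\gamma=0$ and $X_S$ injective, this is Proposition 1 of Bertrand et al. (2020). Statements about derivatives always exclude the kinks.

### 2.3 Implicit differentiation (continuous dictionary)

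The Beurling Lasso minimizes, over signed measures $m$ on $\Omega$,

$$P(m)=\tfrac12\Big\|y-\int\varphi\,dm\Big\|^2+t\,|m|(\Omega).$$

Minimizers exist and share the same residual $r=r(\lambda,y)$. With $\eta(x)=\langle\varphi(x),r\rangle$, the optimality conditions are $|\eta|\le t$ and $\int\eta\,dm=t|m|(\Omega)$. The central quantity of this work is

$$D(\lambda)=\langle\dot r,\ r-\dot r\rangle .$$

Some of our results use the usual non-degeneracy conditions.

**Definition.** Let $\Omega\subset\mathbb R^d$ be a cube and let $\varphi,\tilde\varphi$ be $C^3$. The pair $(\lambda,y)$, or simply $\lambda$, is *regular* if $P$ has a minimizer $\sum_{i=1}^ks_ia_i\delta_{\xi_i}$, with $k\ge1$, $a_i>0$, $s_i=\pm1$ and distinct interior points $\xi_i$, such that

1. $|\eta|<t$ outside $\{\xi_1,\dots,\xi_k\}$;
2. $H_i=-s_i\nabla^2\eta(\xi_i)\succ0$ for all $i$;
3. $\Phi=[s_i\varphi(\xi_i)]_{i\le k}$ is injective.

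The minimizer is then unique. Set

$$V=[s_i\,\mathrm d\varphi(\xi_i)]_{i\le k}\in\mathbb R^{n\times kd},\qquad\Gamma=[\Phi,V],\qquad Q=\operatorname{diag}(H_i/a_i),$$

and define $\tilde\Phi,\tilde V,\tilde\Gamma$ from $\tilde\varphi$ in the same way.

The following computation is that of Poon and Peyré (2019), with $\lambda$ in place of $y$. In the variables $(da_i,\,a_i\,d\xi_i)$, the equations $s_i\eta(\xi_i)=t$ and $s_i\nabla\eta(\xi_i)=0$ have the invertible linearization $-(\Gamma^\top\Gamma+\operatorname{diag}(0,Q))$. Hence regular pairs form an open set, on which $(a,\xi)$ is $C^2$. With $z=(a_i\dot\xi_i)_i$ and $\theta=(\dot a,z)$, differentiation gives

$$\dot r=-\Gamma\theta,\qquad\Phi^\top\dot r=t\mathbf 1,\qquad V^\top\dot r=Qz.\tag{3}$$

Since $\Phi^\top r=t\mathbf 1$ and $V^\top r=0$, the vector $\theta$ minimizes $\|r+\Gamma\theta\|^2+z^\top Qz$, and

$$D=z^\top Qz=\sum_ia_i\,\dot\xi_i^\top H_i\,\dot\xi_i .\tag{4}$$

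The limiting predictions are $f=\tilde\Phi a$, with $\dot f=\tilde\Gamma\theta$. The limiting held-out loss is $\mathcal L=\|\tilde y-f\|^2$.

**Remark 1 (Moving atoms).** By (4), $D>0$ exactly when some atom moves with $\lambda$. By (3), all atoms stand still if and only if $V^\top\Phi(\Phi^\top\Phi)^{-1}\mathbf 1=0$. These are $kd$ equations on their positions. They hold, for instance, for a single atom in a family of constant norm.

## 3 Jacobians on fine dictionaries

### 3.1 An energy balance

For the Lasso, (2) says that $\dot r_p$ is an orthogonal projection of $r_p$. It therefore lies on the sphere with diameter $[0,r_p]$. When $D>0$, the vector $\dot r$ lies strictly inside the limiting sphere, so $\dot r_p$ can match it only on average. The next result makes this exact, without any regularity assumption.

> **Proposition 1.** Let $\gamma\to0$. For every sequence of dictionaries, every $y$ and every bounded interval $I$, we have $r_p\to r$ uniformly on $I$ and
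> $$\int_I\|\dot r_p-\dot r\|^2\,d\lambda+\gamma\int_I\|J_p\|^2\,d\lambda\ \longrightarrow\ \int_ID\,d\lambda .$$

The proof is in Appendix A.1. It computes the defect of a weakly convergent sequence from an energy identity, a standard device in nonlinear PDE (Evans, 1990).

For the Lasso, the second term is absent. Uniform grids, random features and dictionaries adapted to $y$ thus all have the **same** limiting error. If $\int_ID>0$, no subsequence of $\dot r_p=-XJ_p$ converges on $I$, even in measure.

### 3.2 The ridge threshold

Proposition 1 suggests letting the ridge term absorb the energy $D$. We now determine when it does. By *the grid* we mean $\Omega\cap h\mathbb Z^d$ with $h\to0$, so that $p\asymp h^{-d}$.

> **Proposition 2.** Consider the grid and a compact interval $I$ of regular values. Suppose that
> $$\rho=\max\{h,\ (\gamma h^d)^{1/(d+2)}\}\to0 .$$
> Then $\|r_p-r\|+\|f_p-f\|=O(\rho)$ uniformly on $I$. Moreover:
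>
> (i) If $\gamma/h^2\to0$, then $\gamma\int_I\|J_p\|^2=O(\sqrt\gamma/h)$. Hence $\int_I\|\dot r_p-\dot r\|^2\to\int_ID$.
>
> (ii) If $\gamma/h^2\to\infty$, then
> $$\sup_I\big(\|\dot r_p-\dot r\|+\|\dot f_p-\dot f\|\big)=O(\rho+h/\rho)\to0 .$$

The proof is in Appendix A.2. In case (ii), $\mathcal L_p'\to\mathcal L'$ uniformly, so local minimizers can accumulate only at critical points of $\mathcal L$. The hypergradient of SURE also converges uniformly, provided that $I$ is regular for $y+\epsilon\delta$ as well. The choice $\gamma=h^{1-d/2}$ gives an error $O(\sqrt h)$.

**Remark 2 (The support encodes the curvature).** Equation (3) involves the Hessians $H_i$, whereas (2) involves only the support. Above the threshold, each atom spreads over an approximately ellipsoidal cluster of radius of order $\rho$. The scatter matrix of this cluster, divided by $\gamma$, tends to $a_iH_i^{-1}$. Formula (2) thus recovers the curvature without using any derivative of $\varphi$.

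A similar principle is known for adjoints of conservation laws, where a shock is spread over a growing number of cells (Giles and Ulbrich, 2010). The exponent $1/(d+2)$ also appears in quadratically regularized transport (Eckstein and Nutz, 2024).

## 4 Consequences for hyperparameter optimization

### 4.1 The held-out loss

Below the threshold, the hypergradient mostly stays close to finitely many values, which we now describe. Let $T=T_1\times\dots\times T_k$, where each $T_i\subset\mathbb R^d$ is a subspace spanned by integer vectors. At a regular $\lambda$ where $\Gamma$ is injective, define

$$\theta_T=\operatorname*{argmin}_{\theta'\in\mathbb R^k\times T}\|r+\Gamma\theta'\|^2,\qquad g_T(\lambda)=2\langle f-\tilde y,\ \tilde\Gamma\theta_T\rangle .$$

The slope $g_T$ is obtained by letting atom $i$ move freely along $T_i$ and in no other direction. We call $\lambda$ *pinned* if no $g_T(\lambda)$ lies in the closed segment between $0$ and $\mathcal L'(\lambda)$.

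> **Proposition 3.** Consider the grid with $\gamma=o(h^2)$, for instance the Lasso.
>
> (i) Every pinned $\lambda_0$ has a neighborhood $U$ and a constant $K$, both independent of $h$, such that for small $h$ every point of $U$ lies in a well of $\mathcal L_p$ of length at most $Kh$. The largest number of disjoint wells in $U$ is $\Theta(1/h)=\Theta(p^{1/d})$.
>
> (ii) Fix $y$. For Lebesgue-almost every $\tilde y$, every regular critical point of $\mathcal L$ at which $D>0$ and $\Gamma,\tilde\Gamma$ are injective is pinned.

The proof is in Appendix A.3. A continuous descent started anywhere in $U$ moves by at most $Kh$, although $\mathcal L_p$ converges uniformly to the smooth function $\mathcal L$. In materials science, this effect is known as pinning by a wiggly energy (Abeyaratne et al., 1996).

Algorithm 2 of Bertrand et al. (2020) does not evaluate (2) exactly. It starts from $J=0$ and performs $L$ sweeps over $j\in S$ of the update

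$$J_j\leftarrow J_j-\big(X_j^\top XJ+t\operatorname{sign}\beta_{p,j}\big)/\|X_j\|^2 .$$

Early stopping often acts like a ridge penalty, but here it cannot replace one.

> **Proposition 4.** Consider the Lasso on the grid and a compact interval of regular values. There is $q<1$ such that, uniformly on this interval, the hypergradient returned after $L$ sweeps is
> $$g_{\{0\}}(\lambda)+O(q^L+h+Lh^2),\qquad\text{where } g_{\{0\}}=-2\langle f-\tilde y,\ \tilde\Phi\Phi^+r\rangle .$$

The proof is in Appendix A.4. For $1\ll L\ll h^{-2}$, the algorithm differentiates as if the atoms could not move. The result can have the wrong sign (Section 4.3).

### 4.2 SURE

Deledalle et al. (2014) proved that the gradient of finite-difference SURE is consistent for soft-thresholding. On a fine dictionary, the Jacobians at $y$ and at $y+\epsilon\delta$ both oscillate, and their difference is divided by $\epsilon$. We show that no choice of dictionary, fixed before $\delta$ is drawn, keeps the two oscillations in phase.

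> **Proposition 5.** Consider the Lasso on any sequence of dictionaries. Let $U$ be a compact interval such that $r$ is $C^1$ near $U\times\{y\}$ and $D>0$ on $U$.
>
> For every $\zeta\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and every interval $I\subset U$ of positive length,
> $$\liminf_{p\to\infty}\ \mathbb P_\delta\Big(\big|I\cap\{\mathcal S_p'>c/\epsilon\}\big|\ge c|I|\ \text{ and }\ \big|I\cap\{\mathcal S_p'<-c/\epsilon\}\big|\ge c|I|\Big)\ge1-\zeta .$$
> The same holds on the grid with $\gamma=o(h^2)$ if $U$ consists of regular values.

The proof is in Appendix A.5. The hypotheses hold wherever the path is regular and an atom moves. There $r$ is $C^2$, so the derivative of the limiting criterion stays bounded as $\epsilon\to0$.

The constants do not depend on $I$, which has two consequences for a fixed $\epsilon\le\epsilon_0$. First, apply the result on both sides of an interior point of $U$. With asymptotic probability at least $1-2\zeta$, this point lies in a well shorter than any prescribed length. Second, split $U$ into $N$ pairs of adjacent intervals and use Markov's inequality. For every $N$, there are at least $N/2$ disjoint wells with asymptotic probability at least $1-4\zeta$.

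### 4.3 A worked example

We regress on sinusoids of frequency $x\in[0,\pi/2]$, with training inputs $1,2$ and validation input $3$:

$$\varphi(x)=(\sin x,\sin2x),\qquad y=(1,1),\qquad\tilde\varphi(x)=\sin3x,\qquad\tilde y=1/6 .$$

For $u=\cos\xi\in\big(\tfrac12,\tfrac{\sqrt{33}-1}8\big)$, put

$$\kappa=\frac{2u-1}{u(3-8u^2)},\qquad b=\frac{2-u-4u^2}{u(3-8u^2)},\qquad r=\kappa\,(2-4u^2,\ u),\qquad a=\frac b{\sin\xi}.$$

Then $y=r+a\varphi(\xi)$. The function $\eta$ is non-negative, has $\eta''<0$ in the interior, and reaches its maximum $t=2\kappa\sin^3\xi$ at $\xi$. As $u$ ranges over its interval, $t$ goes from $0$ to $t_{\max}=\max_x\langle\varphi(x),y\rangle<2$. It does so monotonically, by uniqueness of the minimizer.

Every $t<t_{\max}$ is therefore regular. Since $t$ is a smooth function of $\xi$, we also have $\dot\xi\ne0$. So Proposition 5 applies on every compact part of the path.

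The validation prediction is $f=b(4u^2-1)>0$. For $u\le0.55$, a range that includes all $t\le0.36$,

$$\frac{d\log f}{du}=\frac{8u}{4u^2-1}-\frac{1+8u}{2-u-4u^2}-\frac1u+\frac{16u}{3-8u^2}\ge20-22.5-2+8>0 .$$

Moreover $f<1/6$ at $u=0.55$ and $f>1/6$ at $u=0.56$. Thus $\mathcal L'<0$ for $t\le0.36$, and $\mathcal L$ vanishes at a larger value of $t$.

On the same range, $g_{\{0\}}=2t(\tilde y-f)\sin3\xi/\|\varphi(\xi)\|^2>0$. Since $\det\Gamma=-2\sin^3\xi\neq0$ and $z$ is a scalar ridge coefficient, $\theta$ is a strict convex combination of $\theta_{\{0\}}$ and $\theta_{\mathbb R}$. Hence

$$g_{\mathbb R}<\mathcal L'<0<g_{\{0\}} .$$

Every $t\le0.36$ is pinned, including the initialization $t_{\max}/10$ used by Bertrand et al. (2020). On this whole range, the limit of the truncated hypergradient points away from the optimum.

## Conclusion

Refining a dictionary makes the Lasso converge, but its Jacobian does not follow when the atoms move. The resulting oscillations create spurious minima for both the held-out loss and SURE. On a grid, a ridge weight with $p^{-2/d}\ll\gamma\ll p$ restores the convergence of hypergradients at regular values, and leaves the limiting estimator unchanged.

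These results hold for fixed $n$, and the constant $\epsilon_0$ depends on the instance. Wells stop continuous descent, but a line search with long steps may jump over them. The critical regime $\gamma\asymp h^2$ is not described here.

## A Proofs

We write $\beta,J$ for $\beta_p,J_p$, and $\eta_p=\langle\varphi(\cdot),r_p\rangle$. The constants $c,C>0$ may change from line to line and never depend on $p$. Comparing the objective (1) with its value at $0$ gives

$$\|r_p\|^2+\gamma\|\beta\|^2+2t\|\beta\|_1\le\|y\|^2.\tag{5}$$

### A.1 Proof of Proposition 1

We first collect some facts about the finite path.

**Lemma A.1.** The path $\beta$ is continuous. If its supports over an interval all lie in a set of $N$ features, then the number of pieces meeting this interval is bounded by a function of $N$. On each piece, $\beta$ is affine in $t$, formula (2) holds, and

$$X_S^\top r_p-\gamma\beta_S=ts=X_S^\top\dot r_p-\gamma J_S,\tag{6}$$

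$$\|\dot r_p\|^2+\gamma\|J\|^2=\tfrac12\tfrac d{d\lambda}\big(\|r_p\|^2+\gamma\|\beta\|^2\big)\le\|y\|^2.\tag{7}$$

*Proof.* For $\gamma>0$, continuity follows from strong convexity. For $\gamma=0$, the residual is the projection of $y$ on $t\{w:\|X^\top w\|_\infty\le1\}$, so it is continuous. The solution set is

$$\{b:\ Xb=y-r_p,\ \|b\|_1\le\langle y-r_p,r_p\rangle/t\}.$$

This polyhedron has a fixed constraint matrix and a continuous right-hand side. By Hoffman's (1952) bound it is continuous in the Hausdorff distance, and so its point of least norm is continuous.

The first equality in (6) is the optimality condition. If $\gamma=0$, it shows that $s\perp\ker X_S$, so small perturbations of $\beta_S$ within $\ker X_S$ remain optimal. Minimality of the norm then forces $\beta_S\perp\ker X_S$. In all cases,

$$\beta_S=(X_S^\top X_S+\gamma\,\mathrm{Id})^+(X_S^\top y-ts).$$

The path is thus a continuous selection among at most $3^N$ affine functions of $t$. Two distinct ones meet at most once, and each of their coordinates is identically zero or vanishes at most once. This bounds the number of pieces. Differentiation gives (2) and the second equality in (6).

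Finally, let $Z$ be $X_S$ stacked on $\sqrt\gamma\,\mathrm{Id}$, and let $R=(r_p,-\sqrt\gamma\beta_S)$. Then $ts=Z^\top R$, and $\dot R=-ZJ_S=Z(Z^\top Z)^+Z^\top R$ is an orthogonal projection of $R$. Hence $\|\dot R\|^2=\langle\dot R,R\rangle\le\|R\|^2$, which with (5) gives (7). ∎

*Proof of Proposition 1.* Let $m$ minimize $P$. For any measure $m'$ with residual $r'$, the optimality conditions give

$$P(m')-P(m)=\tfrac12\|r'-r\|^2+\Big(t|m'|(\Omega)-\int\eta\,dm'\Big),\tag{8}$$

and the bracket is non-negative. Identify vectors $b\in\mathbb R^p$ with measures on the dictionary. Optimality of $\beta$ yields

$$\tfrac12\|r_p-r\|^2+\tfrac\gamma2\|\beta\|^2\le P(b)-P(m)+\tfrac\gamma2\|b\|^2\qquad\text{for all }b.\tag{9}$$

Choose $b$ by moving the mass of $m$ to the nearest dictionary points. Then $\|b\|\le\|b\|_1\le|m|(\Omega)$ and $Xb\to\int\varphi\,dm$, so the right-hand side tends to zero. Thus $r_p\to r$ and $\gamma\|\beta\|^2\to0$ pointwise.

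By (7), $\|\dot r_p\|\le\|y\|$. Therefore $r_p\to r$ uniformly on $I$, the limit is Lipschitz in $\lambda$, and $\dot r_p\rightharpoonup\dot r$ weakly in $L^2(I)$. Integrating (7) gives

$$\int_I\big(\|\dot r_p\|^2+\gamma\|J\|^2\big)\to\int_I\langle\dot r,r\rangle .$$

Weak convergence gives $\int_I(\|\dot r\|^2-2\langle\dot r_p,\dot r\rangle)\to-\int_I\|\dot r\|^2$. Adding the two limits proves the claim. ∎

### A.2 Proof of Proposition 2

All estimates in this section are uniform on $I$.

**Lemma A.2.** For small $\rho$, the support splits into non-empty clusters $S_1,\dots,S_k$. The points of $S_i$ lie within $C\rho$ of $\xi_i$ and carry the sign $s_i$. With $a_i^p=\sum_{j\in S_i}|\beta_j|$,

$$\|r_p-r\|+\|a^p-a\|+\|f_p-f\|\le C\rho .$$

If $\gamma\le h^2$, then $|S|\le C$, and a subinterval of $I$ of length $\Lambda\ge h$ meets at most $C\Lambda/h$ pieces.

*Proof.* A cube of half-side $\rho$ inside $\Omega$ contains $N\ge(\rho/h)^d$ grid points, so $\gamma/N\le\rho^2$. In (9), let $b$ spread each mass $s_ia_i$ evenly over such a cube centered at $\xi_i$. Its residual is $r+O(\rho)$, and $t-s_i\eta=O(\rho^2)$ on the cube. By (8), $\|r_p-r\|\le C\rho$. Hence $\eta_p-\eta=O(\rho)$ in $C^3$ norm.

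By regularity and compactness of $I$, there are disjoint balls of fixed radius around the $\xi_i$ with the following properties for small $\rho$. Outside them, $|\eta_p|<t$. On the $i$-th ball, $s_i\eta_p$ is positive and uniformly strongly concave, with maximizer $\xi_i^p=\xi_i+O(\rho)$. Write its maximum as $t+\rho^2\kappa_i$. On this ball,

$$\rho^2\kappa_i-C\|x-\xi_i^p\|^2\le s_i\eta_p(x)-t\le\rho^2\kappa_i-c\|x-\xi_i^p\|^2.\tag{10}$$

The optimality conditions of (1) imply

$$\gamma|\beta_j|=(|\eta_p(x_j)|-t)_+\ \text{ for all }j,\qquad\operatorname{sign}(\beta_j)\,\eta_p(x_j)\ge t\ \text{ for }j\in S.\tag{11}$$

Sum the first relation over the cube of half-side $\rho$ centered at $\xi_i^p$. With (10) and (5), this gives $N\rho^2(\kappa_i-C)\le C\gamma$, so $\kappa_i\le C$. The second relation and (10) now give the locations and the signs.

It follows that $X\beta=\Phi a^p+O(\rho)$ and $f_p=\tilde\Phi a^p+O(\rho)$. Since $\Phi$ is injective, $a^p=a+O(\rho)$. In particular, the clusters are non-empty and $f_p=f+O(\rho)$.

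If $\gamma\le h^2$, then $\rho=h$. Over an interval of length $h$ the $\xi_i$ move by $O(h)$, so all supports lie in a set of boundedly many grid points. Lemma A.1 concludes. ∎

*Proof of (i).* On each piece, $\beta$ runs monotonically along a segment, whose length is bounded by (5). There are $O(1/h)$ pieces, so $\int_I\|J\|\le C/h$. By (7), $\sqrt\gamma\|J\|\le\|y\|$. Hence $\gamma\int_I\|J\|^2\le C\sqrt\gamma/h$, and Proposition 1 gives the limit. ∎

*Proof of (ii).* Here $\rho^2/\gamma=(h/\rho)^d$, and $\Delta:=\rho+h/\rho\to0$.

*Step 1: shape of a cluster.* Fix $i$ and write $x_j=\xi_i^p+\rho w_j$. The $w_j$ lie on a shifted lattice of step $h/\rho$. For bounded $w_j$, Taylor's formula gives

$$s_i\eta_p(x_j)-t=\rho^2\big(\kappa_i-\tfrac12w_j^\top H_iw_j+O(\rho)\big).$$

Let $\chi(w)=(\kappa_i-\frac12w^\top H_iw)_+$. By (11), $a_i^p$ is a Riemann sum of $\chi$ up to $O(\rho)$. Therefore $\int\chi=a_i+O(\Delta)$, and in particular $\kappa_i\ge c$.

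Let $\mathcal E=\{\chi>0\}$. The active $w_j$ are the lattice points of a set lying between the two ellipsoids $\{\frac12w^\top H_iw<\kappa_i\pm C\rho\}$. Thus, for each monomial $\pi$ of degree at most two,

$$(h/\rho)^d\sum_{j\in S_i}\pi(w_j)=\int_{\mathcal E}\pi+O(\Delta).$$

We have $\int_{\mathcal E}w=0$. Since $\nabla\chi=-H_iw$ on $\mathcal E$, integration by parts gives $H_i\int_{\mathcal E}ww^\top=(\int\chi)\,\mathrm{Id}$. Writing $N_i=|S_i|$ and using bars for averages over $S_i$, we obtain

$$\frac\gamma{N_i}\asymp\rho^2,\qquad\frac1\gamma\sum_{j\in S_i}(x_j-\bar x_i)(x_j-\bar x_i)^\top=a_iH_i^{-1}+O(\Delta).\tag{12}$$

*Step 2: the linear system.* For $j\in S_i$, set $\varphi_j=s_i\varphi(x_j)$ and $u_j=s_iJ_j$, and let $\alpha_i=\sum_{j\in S_i}u_j$. Equation (6) reads $\langle\varphi_j,\dot r_p\rangle-\gamma u_j=t$. Averaging over $S_i$ and subtracting the average gives

$$\langle\bar\varphi_i,\dot r_p\rangle-\frac\gamma{N_i}\alpha_i=t,\qquad u_j=\frac{\alpha_i}{N_i}+\frac1\gamma\langle\varphi_j-\bar\varphi_i,\dot r_p\rangle .$$

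Insert the second identity in $-\dot r_p=\sum_ju_j\varphi_j$:

$$-\dot r_p=\sum_i\alpha_i\bar\varphi_i+M_p\dot r_p,\qquad M_p=\frac1\gamma\sum_i\sum_{j\in S_i}(\varphi_j-\bar\varphi_i)(\varphi_j-\bar\varphi_i)^\top .$$

Now $\varphi_j-\bar\varphi_i=s_i\,\mathrm d\varphi(\xi_i)(x_j-\bar x_i)+O(\rho^2)$, so (12) yields $M_p=VQ^{-1}V^\top+O(\Delta)$. Consequently

$$\left[\begin{pmatrix}\mathrm{Id}+VQ^{-1}V^\top&\Phi\\ \Phi^\top&0\end{pmatrix}+O(\Delta)\right]\begin{pmatrix}\dot r_p\\ \alpha\end{pmatrix}=\begin{pmatrix}0\\ t\mathbf 1\end{pmatrix}.$$

The unperturbed matrix is invertible, because its first block is positive definite and $\Phi$ is injective. By (3), the unperturbed system is solved by $(\dot r,\dot a)$. Hence $(\dot r_p,\alpha)=(\dot r,\dot a)+O(\Delta)$.

The same substitution in $\dot f_p=\tilde XJ$ gives

$$\dot f_p=\tilde\Phi\dot a+\tilde VQ^{-1}V^\top\dot r+O(\Delta)=\dot f+O(\Delta).\qquad∎$$

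### A.3 Proof of Proposition 3

Let $I$ be a compact interval around $\lambda_0$ of regular values at which $\Gamma$ is injective. Given $\vartheta>0$, call a piece *long* if its intersection with $I$ has length at least $\vartheta h$.

**Lemma A.3.** There is a finite family $\mathcal T$ of subspaces $T$, independent of $h$ and $\vartheta$, such that for fixed $\vartheta$,

$$\min_{T\in\mathcal T}|\mathcal L_p'(\lambda)-g_T(\lambda)|\to0$$

uniformly over the $\lambda\in I$ that lie in long pieces.

*Proof.* Choose a point $x_i^0$ in each cluster, and put $w_j=(x_j-x_i^0)/h$ for $j\in S_i$. These are bounded integer vectors, so only finitely many configurations occur. Let $T_i=\operatorname{span}\{w_j:j\in S_i\}$, and let $\mathcal T$ collect the resulting products.

On a long piece, $\beta$ is bounded and affine in $t$, so $\|J\|_1\le C/(\vartheta h)$. Define $\theta_p\in\mathbb R^k\times T$ by its components $s_i\sum_{j\in S_i}J_j$ and $s_ih\sum_{j\in S_i}J_jw_j$. Taylor expansion at the points $x_i^0$ gives

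$$-\dot r_p=(\Gamma+O(h))\,\theta_p+O(h/\vartheta),\qquad\dot f_p=(\tilde\Gamma+O(h))\,\theta_p+O(h/\vartheta).$$

Since $\|\dot r_p\|\le\|y\|$ and $\Gamma$ is injective, $\theta_p$ is bounded.

By (6), for every $j\in S$,

$$\langle\varphi(x_j),\ r_p-\dot r_p\rangle=\gamma(\beta_j-J_j)=o(h).$$

Use this at $x_i^0$, and also take differences within a cluster and divide by $h$. The inner products of $r+\Gamma\theta_p$ with $\varphi(\xi_i)$ and with each $\mathrm d\varphi(\xi_i)w_j$ are then $o(1)$. Up to $o(1)$, these are the normal equations that define $\theta_T$. Thus $\theta_p=\theta_T+o(1)$, and

$$\mathcal L_p'=2\langle f_p-\tilde y,\dot f_p\rangle=g_T+o(1).\qquad∎$$

*Proof of (i).* Let $\ell=\mathcal L'(\lambda_0)$. We assume $\ell\ge0$, the other case being symmetric. Choose $c>0$ such that no $g_T(\lambda_0)$ with $T\in\mathcal T$ lies in $[-4c,\ell+4c]$. Let $U'\subset I$ be an interval around $\lambda_0$ on which $\mathcal L'$ and these $g_T$ stay within $c$ of their values at $\lambda_0$.

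By Lemma A.2, long pieces cover a fraction at least $\omega=1-C\vartheta$ of every subinterval of length $\Lambda\ge h$. Fix $\vartheta$ so that $\omega(\ell+2c)>\ell+c$, which implies $\omega>1/2$. By Lemma A.3, for small $h$ we have $\mathcal L_p'\notin[-2c,\ell+2c]$ on the long pieces in $U'$.

Suppose that $\mathcal L_p$ is monotone on a subinterval of $U'$ of length $\Lambda\ge h$. We compare its increment with that of $\mathcal L$, using $|\mathcal L_p-\mathcal L|\le Ch$.

- If $\mathcal L_p$ is non-decreasing, then $\omega(\ell+2c)\Lambda\le(\ell+c)\Lambda+Ch$.
- If $\mathcal L_p$ is non-increasing, then $2c\,\omega\Lambda\le c\Lambda+Ch$.

In both cases $\Lambda=O(h)$. So, for some $K$, the derivative $\mathcal L_p'$ takes both signs on every subinterval of $U'$ of length $Kh/2$.

Let $U$ be a compact interval around $\lambda_0$ in the interior of $U'$. Each point of $U$ lies in a well of length at most $Kh$, and $U$ contains at least a constant times $1/h$ disjoint wells. Conversely, $\mathcal L_p$ is quadratic in $t$ on each of the $O(1/h)$ pieces, so its derivative changes sign $O(1/h)$ times. ∎

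*Proof of (ii).* We work on the open set of regular $\lambda$ where $D>0$ and $\Gamma,\tilde\Gamma$ are injective. Fix $T$.

The vector $-\Gamma\theta_T$ is the orthogonal projection of $r$ on a subspace containing the range of $\Phi$. Hence $\Phi^\top$ maps both $-\Gamma\theta_T$ and $-\Gamma\theta=\dot r$ to $t\mathbf 1$. If $\theta$ and $\theta_T$ were proportional, they would therefore be equal. Then $\dot r$ would be an orthogonal projection of $r$, contradicting $D>0$.

So $\tilde\Gamma\theta$ and $\tilde\Gamma\theta_T$ are linearly independent. The equations $\mathcal L'(\lambda)=g_T(\lambda)=0$ then confine $\tilde y$ to an affine subspace of codimension two, which is a $C^1$ function of $\lambda$. The union of a one-parameter $C^1$ family of such subspaces is Lebesgue-null, and there are countably many $T$. Outside a null set of $\tilde y$, all $g_T$ are thus non-zero at each of these critical points. This is the definition of being pinned. ∎

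### A.4 Proof of Proposition 4

Here $J$ denotes the current iterate. Put $w=r_p+XJ$. By (6), an update adds $-X_j^\top w/\|X_j\|^2$ to $J_j$, which projects $w$ on $X_j^\perp$. Hence $\|w\|\le\|y\|$ throughout.

By Lemma A.2, $|S|\le C$ and $X_j=\varphi(\xi_i)+O(h)$ for $j\in S_i$. A sweep therefore maps $w$ to $Bw+O(h)$, where $B$ is a product of projections on the hyperplanes $\varphi(\xi_i)^\perp$ in which every $i$ appears.

Let $\Pi$ be the orthogonal projector on the range of $\Phi$. It commutes with $B$. If $\|Bv\|=\|v\|$, then every factor of $B$ fixes $v$, so $\Pi v=0$. This is the contraction argument of Bertrand et al. (2020), and it gives $\|B\Pi\|\le q<1$. The constant $q$ is uniform, because the interval is compact and there are finitely many possible orders of the factors.

It follows that $\|\Pi w\|\le C(q^l+h)$ during sweep $l$. Each update in that sweep thus has size at most $C(q^l+h)$, and after $L$ sweeps $\|J\|_1\le C(1+Lh)$. With $\alpha_i=s_i\sum_{j\in S_i}J_j$,

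$$XJ=\Phi\alpha+O(h+Lh^2),\qquad\tilde XJ=\tilde\Phi\alpha+O(h+Lh^2).$$

The bound on $\Pi w$ now gives $\alpha=-\Phi^+r+O(q^L+h+Lh^2)$. Substituting in the returned value $2\langle f_p-\tilde y,\tilde XJ\rangle$ proves the claim. ∎

### A.5 Proof of Proposition 5

The idea is that rescaling the observations shifts the path in $\lambda$. The probe $\delta$ therefore applies a random shift to one of the two oscillations. We first show that few shifts can match an oscillating function.

**Lemma A.4.** Let $F,G\in L^2(\mathbb R)$ with $F\ne0$, and let $\nu$ be the probability measure proportional to $|\hat F(\omega)|^2d\omega$. For $v_0>0$ and $0<\tau<1/2$, the set

$$B=\{v\in[0,v_0]:\ \|F-G(\cdot-v)\|_2\le\tau\|F\|_2\}$$

satisfies $|B|/v_0\le\frac43\big(4\tau+\nu\{|\omega|<2\pi/v_0\}\big)$.

*Proof.* Assume that $B$ is non-empty and fix $v_*\in B$. For $v\in B$, we have $\|F(\cdot+v)-F(\cdot+v_*)\|_2\le2\tau\|F\|_2$. By Plancherel's identity,

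$$\int\sin^2\big((v-v_*)\omega/2\big)\,d\nu(\omega)\le\tau^2 .$$

By Markov's inequality, $|\sin((v-v_*)\omega/2)|\le2\tau$ on a set of frequencies of $\nu$-measure at least $3/4$.

For fixed $\omega\neq0$, this inequality holds on a fraction $\frac2\pi\arcsin2\tau\le2\tau$ of each period in $v$. If $|\omega|\ge2\pi/v_0$, the period is at most $v_0$, so it holds on a fraction at most $4\tau$ of $[0,v_0]$. Fubini's theorem concludes. ∎

*Proof of Proposition 5.* Let $E_p=\dot r_p-\dot r$. For each $y'$, the function $E_p(\cdot,y')$ is bounded by $2\|y'\|$ and tends weakly to zero (Appendix A.1). Multiplying $(t,y')$ by $e^v$ multiplies both residuals by $e^v$, so

$$E_p(\lambda,e^vy')=e^vE_p(\lambda-v,y').\tag{13}$$

Define

$$Z_p^\delta(\lambda)=\langle\delta,\ E_p(\lambda,y)-E_p(\lambda,y+\epsilon\delta)\rangle .$$

Let $\|\cdot\|_I$ denote the root mean square over $I$. Set $D_0=\min_UD$ and $\tau=\zeta/16$. Steps 1 and 2 show that, for all $\epsilon$ and $I$,

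$$\limsup_p\ \mathbb P\big(\|Z_p^\delta\|_I\le\tfrac12\tau^2\sqrt{D_0}\big)\le8\tau.\tag{14}$$

*Step 1: the oscillation at $y$ is not small.* Let

$$F=|I|^{-1/2}\mathbb 1_I\,\langle\delta,E_p(\cdot,y)\rangle,\qquad G=|I|^{-1/2}\mathbb 1_I\,\langle\delta,E_p(\cdot,y+\epsilon\delta)\rangle .$$

Then $\|F\|_2^2=\delta^\top\Sigma_p\delta$ for a deterministic matrix $\Sigma_p\succeq0$. By Proposition 1, or by Proposition 2(i) on the grid, $\liminf\operatorname{tr}\Sigma_p\ge D_0$.

For $\Sigma\succeq0$ of trace one and $x>0$,

$$\mathbb P(\delta^\top\Sigma\delta\le x)\le e^{1/2}\,\mathbb E\,e^{-\delta^\top\Sigma\delta/(2x)}=e^{1/2}\det(\mathrm{Id}+\Sigma/x)^{-1/2}\le\sqrt{ex}.$$

Therefore $\limsup_p\mathbb P(\|F\|_2<\tau\sqrt{D_0})\le2\tau$.

*Step 2: the two oscillations rarely cancel.* Let $v$ be uniform on $[0,v_0]$ and independent of $\delta$. Define $\delta_v$ by $y+\epsilon\delta_v=e^v(y+\epsilon\delta)$. Given $v$, it is Gaussian with mean $(e^v-1)y/\epsilon$ and covariance $e^{2v}\mathrm{Id}$. The total variation distance $\mathrm{TV}(v_0)$ between the laws of $\delta_v$ and $\delta$ thus tends to zero with $v_0$. It does not depend on $p$.

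Suppose that $\|\delta\|\le R$. We have $\delta_v=\delta+O(v_0)$, and the symmetric difference of $I$ and $I+v$ has length at most $2v_0$. With (13), this gives

$$\|F-G(\cdot-v)\|_2\le\|Z_p^{\delta_v}\|_I+C\sqrt{v_0}$$

for $v_0\le1$, where $C$ depends only on $R,\epsilon,y,I$. Take $v_0$ so small that $C\sqrt{v_0}\le\frac12\tau^2\sqrt{D_0}$.

If $\|F\|_2\ge\tau\sqrt{D_0}$ and the event in (14) holds for $\delta_v$, then $v$ belongs to the set $B$ of Lemma A.4. By weak convergence, $\hat F\to0$ pointwise and boundedly, uniformly in $\|\delta\|\le R$. So $\nu\{|\omega|<2\pi/v_0\}\to0$ uniformly over those $\delta$ for which $\|F\|_2\ge\tau\sqrt{D_0}$. The left-hand side of (14) is therefore at most

$$\mathrm{TV}(v_0)+\mathbb P(\|\delta\|>R)+2\tau+\tfrac{16}3\tau .$$

Letting $v_0\to0$ and then $R\to\infty$ proves (14).

*Step 3: both signs occur.* Fix $R$ with $\mathbb P(\|\delta\|>R)\le\zeta/2$. For $\|\delta\|\le R$ and $\epsilon\le1$, we have $|Z_p^\delta|\le M:=2R(2\|y\|+R)$. Set $b=\tau^4D_0/(32M)$.

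By (14), with asymptotic probability at least $1-\zeta$, we have $\|\delta\|\le R$ and the mean of $|Z_p^\delta|$ over $I$ is at least $\|Z_p^\delta\|_I^2/M\ge8b$. By weak convergence, the mean of $Z_p^\delta$ tends to zero for each $\delta$, hence in probability. With the same asymptotic probability, the positive and negative parts of $Z_p^\delta$ thus both have mean at least $3b$. Each of the sets $\{Z_p^\delta>2b\}$ and $\{Z_p^\delta<-2b\}$ then covers a fraction at least $b/M$ of $I$.

Finally,

$$\frac\epsilon{2\sigma^2}\mathcal S_p'-Z_p^\delta=\frac\epsilon{\sigma^2}\langle r_p,\dot r_p\rangle+\big\langle\delta,\ \dot r(\lambda,y)-\dot r(\lambda,y+\epsilon\delta)\big\rangle .$$

We have $|\langle r_p,\dot r_p\rangle|\le\|y\|^2$, and $\dot r$ is uniformly continuous near $U\times\{y\}$. So for $\|\delta\|\le R$ and $\epsilon\le\epsilon_0$, the right-hand side is at most $b$ in absolute value, where $\epsilon_0$ is independent of $p$ and $I$. The proposition follows with $c=\min(2\sigma^2b,\ b/M)$. ∎
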